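# Generic Existence and Generic Well-Posedness under Linear Perturbations: A Game Characterization up to Hilbert Summands

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the real Banach spaces $X$ such that, in $X\oplus H$ for every Hilbert space $H$, generic solvability of linearly perturbed lower semicontinuous minimization problems on bounded sets implies their generic well-posedness. They are the spaces in which the first player has no winning strategy in a determination game played with slices, and they coincide with the generic continuity spaces. If that player has a winning strategy, then some $X\oplus H$ can be renormed so that its unit ball is not dentable while the norm attaining operators into every Banach space are residual. This happens for a space with a Kadec norm, so the game condition which suffices for continuous perturbations does not suffice for linear ones. We also construct a separable locally uniformly rotund space whose norm attaining operators into $\ell_2$ are not dense.

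**Key words:** Baire category • Topological game • Well-posed problem • Dual differentiation space • Norm attaining operator

**Mathematics Subject Classifications (2020):** Primary: 49K40, 46B20; Secondary: 46B03, 46B22, 91A44

## 1 Introduction

All Banach spaces below are real and nonzero. Call a function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space *admissible* if it is lower semicontinuous and bounded from below, and its effective domain is nonempty and bounded. Put

$$E(f):=\{x^*\in X^*: f+x^*\text{ attains its infimum}\},$$

$$W(f):=\{x^*\in X^*:\text{every minimizing sequence of } f+x^* \text{ converges in norm}\}.$$

Thus $W(f)$ consists of the linear perturbations which make the problem Tykhonov well posed. We say that *generic existence implies generic well-posedness in $X$* if $W(f)$ is residual in $X^*$ whenever $f$ is admissible and $E(f)$ is residual.

Kenderov and Revalski [14] studied the corresponding implication for bounded continuous perturbations on a completely regular space, well-posedness there meaning that minimizing nets have cluster points. They proved it when the second player has a winning strategy in their *determination game* $DG$. The question for linear perturbations goes back to a theorem of Bourgain and Stegall on separable convex sets (see [2, Sect. 3.5]). Giles, Kenderov, Moors and Sciffer [6] studied it through two classes: the *dual differentiation spaces*, defined by convex functions on the dual, and the subclass of *generic continuity spaces*, defined by arbitrary minimal set-valued mappings. Both contain the spaces with the Radon–Nikodým property and those with an equivalent locally uniformly rotund (LUR) norm; see also [16, 17]. For operators from $X$ to $Y$, Jung, Martín and Rueda Zoca [11] proved the implication when $X$ and $Y^*$ are separable.

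Our aim is to find a condition which is necessary as well as sufficient. A *slice* of a bounded set $A\subset X$ is a nonempty set $\{x\in A:x^*(x)>a\}$, where $x^*\in X^*$ and $a\in\mathbb R$. In the *slice determination game* $SG(X)$ the player $\Sigma$ opens with a nonempty bounded set $A_1\subset X$. The player $\Omega$ answers $A_n$ with a slice $B_n$ of $A_n$, after which $\Sigma$ selects a nonempty set $A_{n+1}\subset B_n$. The play is won by $\Omega$ if

$$\bigcap_n\overline{A_n}^{\,w}=\emptyset\qquad\text{or}\qquad \operatorname{diam}A_n\to0,$$

and by $\Sigma$ otherwise. The game is *unfavorable* for a player who has no winning strategy. In $DG$, by comparison, $\Omega$ may choose any nonempty relatively open subset. He wins if the closures have empty intersection, or a compact intersection each neighborhood of which contains some $B_n$.

Theorem 4 says that $SG(X)$ is unfavorable for $\Sigma$ if and only if generic existence implies generic well-posedness in $X\oplus H$ for every Hilbert space $H$. The same condition governs operators from these sums into arbitrary Banach spaces. The theorem also relates the two classes of [6]: $X$ is a generic continuity space exactly when all the sums $X\oplus H$ are dual differentiation spaces. The main step is Theorem 5, which turns an arbitrary winning strategy of $\Sigma$ into an equivalent norm. The Hilbert summand records the history of the play. We do not know whether it can be omitted.

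Two further results separate the linear theory from the continuous one. Theorem 6 gives a space in which generic existence does not imply generic well-posedness, although $\Omega$ wins $DG$ on each of its bounded sets with the weak topology. Theorem 7 gives an LUR ball on which a concave quadratic function has no solvable linear perturbation. It also answers negatively the question, raised in the Introduction of [11], whether LUR spaces have Lindenstrauss' property A.

The game with weakly open sets in place of slices is due to Kenderov and Moors [13]. Its connection with points of norm continuity of quasi-continuous mappings is established in [12], and a different game with slices characterizes the Radon–Nikodým property [5]. The sufficiency arguments in Sect. 2 adapt the methods of [6, 12, 14, 16]. The new part of Theorem 4 is the converse.

## 2 Preliminary Notions and Results

A bounded set is *dentable* if it has slices of arbitrarily small diameter. A *weak\* cusco* is a weak\* upper semicontinuous mapping with nonempty convex weak\* compact values. It is *minimal* if its graph properly contains the graph of no other weak\* cusco on the same domain. Following [6], a Banach space $X$ is called

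- a *generic continuity space* if every minimal weak\* cusco $\Phi:\Lambda\rightrightarrows X^{**}$ on a complete metric space, whose values meet $X$ on a residual set, is single-valued and norm upper semicontinuous at the points of a residual set;
- a *dual differentiation space* if every continuous convex function on an open convex subset of $X^*$, which has a subgradient in $X$ at the points of a residual set, is Fréchet differentiable at the points of a residual set.

Let $M$ be a set-valued mapping from $\Lambda$ into $X$ or $X^{**}$, possibly with some empty values. It is *hyperplane minimal* if, whenever $U$ is open, $x^*\in X^*$, and $x^*>a$ at some point of $M(U)$, there is a nonempty open $V\subset U$ with $x^*>a$ on $M(V)$. The following facts are standard.

**Proposition 1 (see [6, 18]).** *A weak\* cusco is minimal if and only if it is hyperplane minimal. The subdifferential of a continuous convex function on an open convex set is a minimal weak\* cusco. It is single-valued and norm upper semicontinuous exactly at the points of Fréchet differentiability.*

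We write $NA(X,Y)$ for the set of norm attaining operators in $L(X,Y)$. The space $X$ has *property A* [15] if this set is dense for every $Y$. An operator $T$ is *absolutely strongly exposing* [1] if there is $x_0\in B_X$ such that, whenever $x_k\in B_X$ and $\|Tx_k\|\to\|T\|$, we have $\theta_kx_k\to x_0$ for suitable signs $\theta_k$. These operators form a $G_\delta$-set $ASE(X,Y)$; see [11, Sect. 1.2]. The operator $x\mapsto x^*(x)y$ is denoted by $x^*\otimes y$.

**Proposition 2.** *Let $Z$ be isomorphic to a finite direct sum of Banach spaces in each of which the slice determination game is unfavorable for $\Sigma$. Let $\Lambda$ be completely metrizable, and let $M:\Lambda\rightrightarrows Z$ be hyperplane minimal, with bounded range and with nonempty values on a residual set. Then, for each $\varepsilon>0$, every nonempty open subset of $\Lambda$ contains a nonempty open $V$ with $\operatorname{diam}M(V)\le\varepsilon$.*

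*Proof.* The coordinates of $M$ are hyperplane minimal and can be treated successively, so we may assume there is one summand. Fix a complete metric on $\Lambda$, and dense open sets $O_n$ on whose intersection $M$ has nonempty values. Suppose that the conclusion fails for $\varepsilon$ and a nonempty open set $V_0$.

Given $V_{n-1}$, let $\Sigma$ choose a nonempty open $U_n$ with $\overline{U_n}\subset V_{n-1}\cap O_n$ and $\operatorname{diam}U_n<1/n$, and play $A_n:=M(U_n)$. For any answer $B_n$, hyperplane minimality provides a nonempty open $V_n\subset U_n$ with $M(V_n)\subset B_n$. This defines a strategy. In each resulting play the sets $U_n$ have a common point $\lambda\in\bigcap_nO_n$, so $\emptyset\ne M(\lambda)\subset\bigcap_nA_n$. Since $\operatorname{diam}A_n>\varepsilon$ for all $n$, the strategy is winning, a contradiction. ■

The next statement covers perturbations by functionals and by operators at once.

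**Proposition 3.** *Let $Z$ be as in Proposition 2. Let $(a_d)_{d\in D}$ be $L$-Lipschitz affine functions on a Banach space $P$, with finite supremum $\psi$. Suppose that a bounded mapping $z:D\to Z$ and a bounded linear operator $j:Z^*\to P$ satisfy*

$$a_d(\pi+j\xi)=a_d(\pi)+\xi(z(d))\qquad(d\in D,\ \pi\in P,\ \xi\in Z^*).$$

*If the supremum $\psi(\pi)$ is attained for a residual set of $\pi$, then for a residual set of $\pi$ the sequence $(z(d_k))$ converges whenever $a_{d_k}(\pi)\to\psi(\pi)$.*

*Proof.* Put $M(\pi):=\{z(d):a_d(\pi)=\psi(\pi)\}$. Suppose that $\delta>0$, that $\|\pi'-\pi-\delta j\xi\|\le r$, and that $a_{d'}(\pi')=\psi(\pi')$. For every $d$, the inequality $a_d(\pi')\le a_{d'}(\pi')$ gives

$$\delta\,\xi\big(z(d)-z(d')\big)\le\psi(\pi)-a_d(\pi)+2Lr.\tag{1}$$

Let $U$ be open, let $d$ be a maximizer at $\pi\in U$, and let $\xi(z(d))>a$. Choose $\delta>0$ with $\pi+\delta j\xi\in U$. By (1), $\xi>a$ on $M(V)$ for a sufficiently small ball $V\subset U$ around this point. So $M$ is hyperplane minimal. By Proposition 2, the points $\pi$ which have open neighborhoods $V$ with $\operatorname{diam}M(V)$ arbitrarily small form a residual set.

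Take such $\pi$ and $V$, and choose $\delta>0$ with $\pi+\delta j(B_{Z^*})\subset V$. For each $\xi\in B_{Z^*}$ we can use (1) with $\pi'\in V$ and $r$ arbitrarily small. The separation theorem yields

$$\operatorname{dist}\big(z(d),\operatorname{conv}M(V)\big)\le\delta^{-1}\big(\psi(\pi)-a_d(\pi)\big)\qquad(d\in D).$$

Hence $(z(d_k))$ is a Cauchy sequence whenever $a_{d_k}(\pi)\to\psi(\pi)$. ■

Interlacing two sequences shows that the limit in Proposition 3 depends only on $\pi$. Note also that nonempty bounded subsets of a Hilbert space $H$ are dentable, so $\Omega$ has a winning strategy in $SG(H)$.

## 3 Generic Well-Posedness of Linearly Perturbed Problems

Our main result is the following characterization.

**Theorem 4.** *For a Banach space $X$ the following assertions are equivalent. In (c)–(f), $Z$ ranges over all Banach spaces isomorphic to $X\oplus H$ for some Hilbert space $H$.*

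*(a) The game $SG(X)$ is unfavorable for $\Sigma$.*

*(b) $X$ is a generic continuity space.*

*(c) Every $Z$ is a dual differentiation space.*

*(d) Generic existence implies generic well-posedness in every $Z$.*

*(e) For every $Z$ and every Banach space $Y$, if $NA(Z,Y)$ is residual in $L(Z,Y)$, then so is $ASE(Z,Y)$.*

*(f) For every $Z$, if $NA(Z,Y)$ is residual for all Banach spaces $Y$, then $B_Z$ is dentable.*

We first prove the implication (f) ⇒ (a), in a more precise form.

**Theorem 5.** *Suppose that $\Sigma$ has a winning strategy in $SG(X)$, and let $\kappa$ be the density character of $X^*$. Then there is a Banach space $Z$ isomorphic to $X\oplus\ell_2(\kappa)$ such that $B_Z$ is not dentable and $NA(Z,Y)$ is residual in $L(Z,Y)$ for every Banach space $Y$.*

The idea is to attach to the outcome of each play a vector in a Hilbert space which lists the moves of $\Omega$. A functional cannot give much weight to every move in a long block. One of these moves can therefore be changed at a small cost, and a small perturbation then enforces the change. The use of a dense family in Step 2 is borrowed from the renormings with property $\alpha$ in [7, 19]. Rank one perturbations as in Step 5 go back to [15].

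*Proof.* **Step 1. The tree of plays.** Fix a winning strategy of $\Sigma$ and a dense set $\Delta\subset X^*$ of cardinality $\kappa$. We consider only plays in which $\Sigma$ follows this strategy and $\Omega$ uses slices defined by an element of $\Delta$ and a rational number. Every slice of a bounded set contains a slice of this kind.

There are $\varepsilon>0$ and a partial play, ending with a move of $\Sigma$, in all of whose continuations the moves of $\Sigma$ have diameter greater than $\varepsilon$. Otherwise successive extensions would produce a play with diameters tending to zero, and $\Omega$ would win it.

Let $Q$ be the set of nonempty finite sequences in $\kappa$, and let $|q|$ be the length of $q\in Q$. With every $q$ of length one associate the partial play just found. Suppose that $q$ has been assigned a partial play with last move $A_q$. List the permitted slices of $A_q$ by the indices $\alpha<\kappa$, repeating each infinitely often. Associate with $q^\frown\alpha$ the extension of that partial play by the $\alpha$-th slice and the reply of $\Sigma$. We make these choices independently of the first entry of $q$.

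The sets $A_q$ are uniformly bounded, decrease along the tree and have diameter greater than $\varepsilon$. For $q\in Q$, $x^*\in X^*$ and $\eta>0$,

$$x^*\ge\sup x^*(A_q)-\eta\ \text{ on }\ \overline{A_{q^\frown\alpha}}^{\,w}\quad\text{for infinitely many }\alpha.\tag{2}$$

For $p\in\kappa^{\mathbb N}$ let $p|n$ be its initial segment of length $n$. Since the strategy is winning,

$$K_p:=\bigcap_{n\ge1}\overline{A_{p|n}}^{\,w}\ne\emptyset .$$

Let $C_q$ be the union of the sets $K_p$ over all $p$ extending $q$. Choose a norm one functional $x^*$ whose oscillation on $A_q$ exceeds $\varepsilon$. Applying (2) to $x^*$ and $-x^*$, we obtain $\operatorname{diam}C_q>\varepsilon$.

**Step 2. The norm.** Let $H:=\ell_2(Q)$, with unit vectors $e_q$ and coordinate functionals $e_q^*$. Let $|\cdot|$ denote the norm of $Z:=X\oplus_2H$. Choose a family $(y_i)_{i<\kappa}$, dense in $\{y\in Z:|y|\le1/3\}$, such that

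$$e_q^*(y_i)=0\quad\text{whenever } q \text{ begins with } i.$$

To obtain it, enumerate in type $\kappa$ a dense set of vectors with finitely supported $H$-components. Assign distinct indices to them recursively, avoiding the finitely many indices forbidden for each vector, and put $y_i:=0$ for unused $i$.

For $p\in\kappa^{\mathbb N}$ and $x\in K_p$ define

$$e(p):=\sum_{n\ge1}2^{-n}e_{p|n},\qquad s(p,x):=y_{p(1)}+x+e(p).$$

Let $S$ be the set of all points $s(p,x)$, and let $S_q$ be the set of those for which $p$ extends $q$. Put $B:=\overline{\operatorname{conv}}(S\cup-S)$.

The set $B$ is bounded, and it contains every $y$ with $|y|\le1/3$. Indeed, fix $p'\in\kappa^{\mathbb N}$ and a point $x$ of $K_{i^\frown p'}$, a set which does not depend on $i$. Choose distinct indices $i_k$ with $y_{i_k}\to y$. The vectors $e(i_k{}^\frown p')$ are bounded and orthogonal, hence weakly null, so $x+y\in B$. Likewise $x-y\in B$. Symmetry and convexity give $y\in B$.

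From now on $Z$ carries the equivalent norm $\|\cdot\|$ whose unit ball is $B$. If $\xi=(x^*,h)\in Z^*$, then $\|h\|_2\le3\|\xi\|$.

For $q$ with first entry $i$ and $|q|\ge2$, put $g_q:=2e^*_{(i)}+e_q^*$. Its value at $s(p,x)$ is $1+2^{-|q|}$ if $p$ extends $q$, and is $1$ for the other $p$ beginning with $i$. For $p(1)\ne i$ the value is $g_q(y_{p(1)})$, which has modulus at most one. Thus

$$g_q=1+2^{-|q|}\ \text{ on }S_q,\qquad |g_q|\le1\ \text{ on }S\setminus S_q,\qquad\|g_q\|\le2.\tag{3}$$

This computation also shows that $s(p,x)\in S_q$ only if $p$ extends $q$.

**Step 3. Changing one move.** We claim that for $\xi\in B_{Z^*}$, $s\in S$ and $N\in\mathbb N$ there is $q\in Q$ such that

$$N<|q|\le2N\qquad\text{and}\qquad\inf\xi(S_q)\ge\xi(s)-\frac{7\cdot2^{-|q|}}{\sqrt N}.\tag{4}$$

Write $\xi=(x^*,h)$ and $s=s(p,x)$, and put

$$b_n:=\sum_{k\ge0}2^{-k}\,\big|h\big(p|(n+k)\big)\big|.$$

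By Minkowski's inequality, $(b_n)_{n\geq1}$ has $\ell_2$-norm at most $2\|h\|_2\le6$. Hence $b_n\le6/\sqrt N$ for some $n$ with $N<n\le2N$. Put $\eta:=2^{-n-1}/\sqrt N$.

We have $|h|>\eta$ at only finitely many elements of $Q$, and $x^*(x)\le\sup x^*(A_{p|(n-1)})$. So (2) provides $q=(p|(n-1))^\frown\alpha$ such that $x^*\ge x^*(x)-\eta$ on $C_q$, and $|h|\le\eta$ at $q$ and at all its extensions. If $p'$ extends $q$ and $x'\in K_{p'}$, then

$$\xi(s(p',x'))-\xi(s)=x^*(x'-x)+\sum_{m\ge n}2^{-m}\big(h(p'|m)-h(p|m)\big)\ge-2\eta-2^{-n}b_n .$$

This proves (4).

**Step 4. The ball is not dentable.** Every slice of $B$ meets $S$ or $-S$. By (4) with $N$ large, it contains $S_q$ or $-S_q$ for some $q$. The projection of $S_q$ on $X$ is a translate of $C_q$. Hence all slices of $B$ have $|\cdot|$-diameter greater than $\varepsilon$.

**Step 5. Generic existence.** Fix a Banach space $Y$. For $k\ge1$ let $G_k$ consist of the operators $T\in L(Z,Y)$ for which some $q$ with $|q|>k$ satisfies

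$$\sup_{s\in S\setminus S_q}\|Ts\|<\|T\|\qquad\text{and}\qquad\inf_{s\in S_q}\|Ts\|>\|T\|-\frac1k.\tag{5}$$

The sets $G_k$ are open. Suppose that $T$ belongs to all of them, with witnesses $q_k$. Since $\|T\|=\sup_{s\in S}\|Ts\|$, the first inequality in (5) shows that any two of the sets $S_{q_k}$ meet. Therefore the $q_k$ are initial segments of one $p\in\kappa^{\mathbb N}$. For $x\in K_p$ the point $s(p,x)$ lies in every $S_{q_k}$. By the second inequality, $T$ attains its norm there.

It remains to show that $G_k$ is dense. Let $T\ne0$ and $0<\delta<1/(5k)$. Choose $N\ge k$ with $(7\|T\|+1)/\sqrt N<\delta$. Take $s\in S$ and $y^*\in B_{Y^*}$ with $y^*(Ts)>\|T\|-4^{-N}/\sqrt N$. Applying (4) to $\xi:=T^*y^*/\|T\|$, we get $q$ of length $n\in(N,2N]$ such that

$$\|Ts'\|>\|T\|-\delta2^{-n}\qquad(s'\in S_q).$$

Fix $s_0\in S_q$ and a unit vector $y\in Y$ with $Ts_0=\|Ts_0\|y$. Put $T':=T+\delta\,g_q\otimes y$. By (3), $\|T'-T\|\le2\delta$ and

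$$\|T'\|\ge\|Ts_0\|+\delta(1+2^{-n})>\|T\|+\delta\ge\sup_{s'\in S\setminus S_q}\|T's'\|.$$

Moreover,

$$\inf_{s'\in S_q}\|T's'\|\ge\|T\|-3\delta\ge\|T'\|-5\delta>\|T'\|-1/k.$$

Hence $T'\in G_k$, and the proof is complete. ■

*Proof of Theorem 4.* (a) ⇒ (b). Let $\Phi:\Lambda\rightrightarrows X^{**}$ be as in the definition of a generic continuity space. By Proposition 1 and separation, a weak\* closed convex set which meets $\Phi(\lambda)$ for a dense set of points $\lambda$ of an open set $V$ contains $\Phi(V)$. Apply this to the balls $nB_{X^{**}}$. Baire's theorem shows that every nonempty open set contains a nonempty open $U$ with $\Phi(U)$ bounded.

On $U$, Proposition 2 applies to $M(\lambda):=\Phi(\lambda)\cap X$ and gives a nonempty open $V$ with $\operatorname{diam}M(V)\le\varepsilon$. By the preceding observation, $\Phi(V)$ lies in the weak\* closed convex hull of $M(V)$, so $\operatorname{diam}\Phi(V)\le\varepsilon$. The points which have such a neighborhood for every $\varepsilon>0$ form the required residual set.

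(b) ⇒ (c). Let $\varphi$ be a continuous convex function on an open convex subset of $Z^*$, with subgradients in $Z$ on a residual set. By Proposition 1, the coordinates of $\partial\varphi$ in $X^{**}$ and in $H$ are minimal weak\* cuscos. The space $H$ satisfies (a), and therefore (b). So both coordinates are single-valued and norm upper semicontinuous at the points of a residual set, and $\varphi$ is Fréchet differentiable there.

(a) ⇒ (d). Use Proposition 3 with $P=Z^*$, $D=\operatorname{dom}f$, $a_x(\xi)=-f(x)-\xi(x)$, $z(x)=x$ and $j\xi=-\xi$.

(a) ⇒ (e). For a unit vector $y\in Y$ use Proposition 3 with

$$P=L(Z,Y),\quad D=B_Z\times B_{Y^*},\quad a_{(x,y^*)}(T)=y^*(Tx),\quad z(x,y^*)=y^*(y)x,\quad j\xi=\xi\otimes y.$$

Denote the resulting residual set by $R_y$, and consider the open set

$$O_y:=\big\{T:\ \sup\{\|T^*y^*\|:y^*\in B_{Y^*},\ |y^*(y)|\le\tfrac12\}<\|T\|\big\}.$$

Let $T\in O_y\cap R_y$, and let $x_k\in B_Z$ satisfy $\|Tx_k\|\to\|T\|$. Choose $y_k^*\in B_{Y^*}$ norming $Tx_k$. Then $\|x_k\|\to1$, $|y_k^*(y)|>1/2$ eventually, and $y_k^*(y)x_k$ converges to a vector $z_0\neq0$ which does not depend on the sequences. Hence $\operatorname{sign}(y_k^*(y))x_k\to z_0/\|z_0\|$, and $T\in ASE(Z,Y)$.

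The union of the sets $O_y$ is dense. Indeed, given $T$ and $\delta>0$, choose unit vectors $x_0$ and $y$ with $\|Tx_0\|>\|T\|-\delta/2$ and $Tx_0=\|Tx_0\|y$. If $g\in B_{Z^*}$ and $g(x_0)=1$, then $T+\delta g\otimes y$ has norm greater than $\|T\|+\delta/2$ and therefore belongs to $O_y$. So the $G_\delta$-set $ASE(Z,Y)$ is dense.

Each of (c), (d), (e) implies (f). For this, apply (c) to the dual norm, (d) to the indicator function of $B_Z$, or (e) with $Y=\mathbb R$. In each case we obtain a functional which strongly exposes $B_Z$ (in the first case by Šmulyan's criterion), and hence arbitrarily small slices. Finally, (f) ⇒ (a) follows from Theorem 5. ■

## 4 Kadec Norms and Locally Uniformly Rotund Norms

A norm is *Kadec* if the weak and norm topologies agree on its unit sphere. The next result shows that the slices in Theorem 4 cannot be replaced by weakly open sets. The use of a tree of height $\omega_1$ follows the renorming counterexamples of Haydon [9].

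**Theorem 6.** *Let $K$ be $[0,1]^{\omega_1}$ with the lexicographic order topology. Then $\Sigma$ has a winning strategy in $SG(C(K))$. Consequently there is a Banach space $Z$ such that:*

*(i) $Z$ has an equivalent Kadec norm, and $\Omega$ has a winning strategy in $DG$ on every nonempty bounded subset of $Z$ with the weak topology;*

*(ii) $NA(Z,Y)$ is residual for every Banach space $Y$, but $B_Z$ is not dentable.*

*Proof.* The space $K$ is compact. For $t\in[0,1]^\alpha$ with $\alpha<\omega_1$, the extensions of $t$ form a closed interval $I_t\subset K$. Define $x_t$ to be $0$ to the left of $I_t$, to be $1$ to its right, and by $x_t(k):=k(\alpha)$ for $k\in I_t$. This is a nondecreasing surjection onto $[0,1]$, so it is continuous. Put

$$A_t:=\{x_u:u\supseteq t\},$$

where $u$ also has countable length. Comparing $x_{t^\frown0}$ and $x_{t^\frown1}$, we see that $\operatorname{diam}A_t=1$.

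Every slice of $A_t$ contains some $A_v$ with $v\supset t$. Indeed, let $\mu$ be a signed Radon measure on $K$, and let $\mu(x_u)>a$ for some $u\supseteq t$. Since

$$\mu(x_u)=\int_0^1\mu\{x_u>r\}\,dr,$$

there is $r\in(0,1)$ with $\mu\{x_u>r\}>a$ and $|\mu|\{x_u=r\}=0$. Put $v:=u^\frown r$. Outside $I_v=\{x_u=r\}$, every element of $A_v$ equals the characteristic function of $\{x_u>r\}$. Hence $\mu>a$ on $A_v$.

So $\Sigma$ can always play sets $A_{t_n}$ with $t_1\subset t_2\subset\cdots$. The union $t$ of these sequences has countable length, and $x_t\in\bigcap_nA_{t_n}$. This strategy is winning, and Theorem 5 gives a space $Z\simeq C(K)\oplus H$ satisfying (ii).

Haydon, Jayne, Namioka and Rogers [10] proved that $C(K)$ has an equivalent Kadec norm for every compact linearly ordered space $K$. The $\ell_2$-sum of such a norm with that of $H$ is an equivalent Kadec norm $|\cdot|$ on $Z$.

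The rest of (i) is known (compare [13]); here is the argument. Given $A_n$, put $r_n:=\sup_{x\in A_n}|x|$ and take a slice $A_n':=\{x\in A_n:x^*(x)>r_n-1/n\}$ with $|x^*|=1$. Let $\Omega$ play a nonempty relatively weakly open $B_n\subset A_n'$ whose diameter is within $1/n$ of the infimum over all such subsets. Suppose that $x$ lies in the weak closures of all the $B_n$. Then $r_n\le|x|+1/n$. By the Kadec property, for each $\varepsilon>0$ there are a weakly open $U\ni x$ and $\delta>0$ such that $\{z\in U:|z|\le|x|+\delta\}$ has diameter at most $\varepsilon$ (see [3, Proposition 2.3]). For large $n$ the nonempty set $U\cap A_n'$ therefore has diameter at most $\varepsilon$. Thus the sets $B_n$ shrink to $x$ in norm, and $\Omega$ wins. ■

For the indicator function $f$ of this ball, $E(f)$ is residual and $W(f)=\emptyset$, although $(B_Z,\text{weak})$ satisfies the hypothesis of [14, Theorem 20.3].

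With bounded continuous perturbations, solutions exist densely for every proper lower semicontinuous function bounded from below [14, Proposition 20.1]. With linear perturbations this can fail even on an LUR ball. On such a ball the linear problems are generically well posed, by the Bishop–Phelps theorem, because every nonzero norm attaining functional is strongly exposing.

**Theorem 7.** *There are a separable Banach space $X$ with an LUR norm and an operator $J\in L(X,\ell_2)$ such that:*

*(i) $J$ is not in the closure of $NA(X,\ell_2)$, so $X$ fails property A;*

*(ii) $E(f)=\emptyset$ for the function $f$ equal to $-\|Jx\|_2^2$ on $B_X$ and to $+\infty$ elsewhere.*

*Proof.* We apply Kadec's renorming formula (see [4, Chap. II]), with fourth powers, to a variant of the space used by Gowers [8]. Let $X$ be the completion of the finitely supported sequences under

$$\|x\|_0:=\sup\Big\{|A|^{-1/3}\sum_{j\in A}|x_j|:\ A\subset\mathbb N\text{ finite and nonempty}\Big\}.$$

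The unit vectors $e_j$ form a $1$-unconditional basis. The $m$-th largest of the numbers $|x_j|$ is at most $m^{-2/3}\|x\|_0$, so the inclusion $J:X\to\ell_2$ is bounded. Put $\tau_k(x):=\|\sum_{j>k}x_je_j\|_0$, and equip $X$ with the norm given by

$$\|x\|^4:=\sum_{k\ge0}2^{-k}\big(\tau_k(x)^4+|x_{k+1}|^4\big).$$

Then $\|x\|_0\le\|x\|\le\sqrt2\|x\|_0$.

Suppose that $\|x^{(n)}\|\to\|x\|$ and $\|x+x^{(n)}\|\to2\|x\|$. By strict convexity of the fourth power, every seminorm $\rho$ occurring in the sum satisfies $\rho(x^{(n)})\to\rho(x)$ and $\rho(x+x^{(n)})\to2\rho(x)$. Hence $x^{(n)}\to x$ coordinatewise, and $\limsup_n\|x^{(n)}-x\|_0\le2\tau_k(x)$ for every $k$. So the norm is LUR.

We claim that for every $x\in X$ and $\varepsilon>0$ there is $t\in(0,1]$ such that

$$\|x\pm te_j\|^4\le\|x\|^4+\varepsilon t^2\quad\text{for all sufficiently large }j.\tag{6}$$

This is clear for $x=0$. Let $x\ne0$ and write $\tau_k=\tau_k(x)$. Call $k\ge1$ *good* if $\tau_{k-1}>0$ and $\tau_k\le(1-k^{-2})\tau_{k-1}$. For a good $k$ put

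$$c_k:=k^2(k+1),\qquad t_k:=\frac{\tau_{k-1}}{3c_k^2}.$$

Let $0<t\le t_k$ and $0\le l<k<j$. Take a set $A$ of $m$ indices containing $j$, and let $\sigma$ be the sum of $|x_i|$ over $i\in A\setminus\{j\}$ with $i>l$. If $m^{1/3}\le c_k$, then

$$\sigma+t\le\tau_l\big((m-1)^{1/3}+\tfrac13m^{-2/3}\big)\le\tau_l\,m^{1/3}.$$

If $m^{1/3}>c_k$, we separate the indices $i\le k$ from the others and obtain

$$\sigma+t\le(k+1)\tau_l+(1-k^{-2})\tau_l\,m^{1/3}\le\tau_l\,m^{1/3}.$$

It follows that $\tau_l(x\pm te_j)\le\tau_l+|x_j|$ for $l<k$. For $l\ge k$ we use $\tau_l(x\pm te_j)\le\tau_l+t$. The change in the coordinate terms of the norm tends to zero as $j\to\infty$. Therefore

$$\limsup_j\|x\pm te_j\|^4-\|x\|^4\le2^{3-k}\,t\,(\tau_k+t)^3.\tag{7}$$

If $x$ has finite support, the largest index $k$ of its support is good and $\tau_k=0$. Then (7) gives (6) for small $t$. If the support is infinite, there are infinitely many good $k$, because $0<\tau_k\to0$ while $\prod_{k\ge2}(1-k^{-2})>0$. For $t=t_k$ the right side of (7) is at most $3\cdot2^{6-k}c_k^2\tau_{k-1}^2\,t^2$. The coefficient of $t^2$ tends to zero, so a large good $k$ gives (6).

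(i) Let $T\in L(X,\ell_2)$ and $\|T\|=\|Tx\|_2=\|x\|=1$. By the parallelogram law,

$$\max_\pm\|x\pm te_j\|^4\ge1+2t^2\|Te_j\|_2^2 .$$

Together with (6) this shows that $Te_j\to0$. By homogeneity the same holds for every $T\in NA(X,\ell_2)$. Since $\|Je_j\|_2=1$ and $\|e_j\|\le\sqrt2$, we get $\|J-T\|\ge1/\sqrt2$.

(ii) Suppose that $\varphi:=\|J\cdot\|_2^2-x^*$ attains its maximum over $B_X$ at $x$. Let $L$ be a Lipschitz constant of $\varphi$ on $3B_X$, and take $\varepsilon<1/L$. For $t$ and $j$ as in (6), the points $x\pm te_j$ lie within $\varepsilon t^2$ of $B_X$. Hence

$$\varphi(x)+t^2=\tfrac12\big(\varphi(x+te_j)+\varphi(x-te_j)\big)\le\varphi(x)+L\varepsilon t^2,$$

a contradiction. ■

## 5 Concluding Remarks

The two classical sufficient conditions give simple winning strategies for $\Omega$ in $SG(X)$. With the Radon–Nikodým property, $\Omega$ chooses slices of diameter less than $1/n$. With an LUR norm, $\Omega$ chooses the slices $A_n'$ from the proof of Theorem 6. In particular, every separable space satisfies (a). The proof of (a) ⇒ (e) also works without the summand $H$. So, for separable $X$ and arbitrary $Y$, residuality of $NA(X,Y)$ implies residuality of $ASE(X,Y)$, with no assumption on $Y^*$ as in [11]. Theorem 7 shows that residuality of $NA(X,Y)$ does not follow from the case $Y=\mathbb R$.

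A Kadec norm makes the weak topology fragmentable by a metric which generates a stronger topology [13]. A condition of this type is put forward in [6] as being close to a characterization. By Theorem 6, it is not sufficient when fragmentation is understood with weakly open sets rather than slices.

The choice of closure in the winning rule does not affect assertion (a). The strategy built in Proposition 2 gives $\bigcap_nA_n\ne\emptyset$, while the proof of Theorem 5 works unchanged with closed convex hulls in the definition of $K_p$. Hence the games defined with the sets themselves, with their weak closures and with their closed convex hulls are simultaneously unfavorable for $\Sigma$.

Proposition 3 allows any finite number of summands. Together with Theorem 4, this identifies the generic continuity spaces as the largest class of dual differentiation spaces which contains the Hilbert spaces and is closed under finite direct sums. By Theorem 5, it is enough to test (c)–(f) with the single Hilbert space $\ell_2(\kappa)$, where $\kappa$ is the density character of $X^*$. We have not determined whether this summand is needed. Equivalently, we do not know whether the direct sum of a dual differentiation space and a Hilbert space is always a dual differentiation space.
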